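# When the Mixed Test Set Replaces Seen Classes: Minimax Rates for Transductive Generalized Zero-Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive Generalized Zero-Shot Learning (GZSL) adapts a model to an unlabeled mixture of seen and unseen classes. We determine how much this mixture is worth, for arbitrary data and arbitrary model families, assuming only that the classes are split at random. Suppose that $s$ classes are seen, $u\ge s/9$ are unseen, and $v$ are *absent*, so that only their descriptions are available. Let $r\asymp\min\{s+u,v\}$. If the family has dimension $d$ and its best member has error at most $\eta$, then the minimax excess error on unseen classes is, up to logarithmic factors and capped at one,

$$\min\left\{\sqrt{\frac{\eta d}{s}},\ \sqrt{\frac{\eta d}{\sqrt{sr}}},\ \eta^{2/3}\Big(\frac dr\Big)^{1/3}\right\}+\frac d{s+r}.$$

The best model can therefore be approached with no labels at all, and $s$ seen classes can do the work of $\sqrt{sr}$. Separating the unseen instances in advance does not improve this rate. Without absent classes, the test set does not improve on the inductive rate. We also give a polynomial-time, label-free post-processor that converts the top-$L$ recall of any fixed backbone into top-1 accuracy, provided that a large-margin linear model can rerank its shortlists.

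## 1. Introduction

Zero-shot learning recognizes classes from their descriptions, using a compatibility model fitted on other classes. In GZSL the test set mixes seen and unseen classes, and predictions tend to favor the seen ones (Chao et al., 2016). The scarce resource is the number of labeled *classes*. Fitting a family of dimension $d$ to $s$ seen classes gives a worst-case excess error of order $\sqrt{d/s}$, however many images each class contains.

Transductive methods try to overcome this limit with unlabeled test data. Tang, Pu and Tian (2026) observed that the naturally mixed test set poses a Positive-Unlabeled (PU) problem, and obtained large empirical gains without a pre-separated unseen pool. Their calibration guarantee, however, assumes that pseudo-centroids are already more accurate than the prototypes they replace. This leaves open whether the test set provably improves recognition, by how much, and what is lost when it is mixed.

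We answer these questions by applying the PU viewpoint to instance–class pairs. Let a model rank the classes of the task together with some classes known to be absent, which we call *decoys*. Its proposals of task classes are an unlabeled mixture of right and wrong answers. Its proposals of decoys are all wrong. Under a random class split, the second kind is a fair sample of the mistakes of the first kind.

Two obstacles stand between this identity and a learning guarantee. We observe only one split, and it determines the test set, the decoys and the predictions together. Moreover, a model may send many classes to a few *hubs*, which makes decoy counts unreliable. We control the dependence with an exponential inequality for the split. The hubs are a real obstruction, and they produce the two new terms in the rate.

Our contributions are the following three results.

(1) We construct a label-free estimator of test error that is accurate uniformly over a model family. It needs no realizability, cluster structure or initial accuracy (Theorem 4.1).

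(2) We determine the minimax excess error of transductive GZSL up to logarithmic factors. The rate has three regimes, and is the same for mixed and pre-separated test sets (Theorem 4.2).

(3) We give an efficient post-processor that matches supervised convex training on the shortlists of an arbitrary fixed backbone (Theorem 4.3).

## 2. Related Work

### 2.1. Generalized Zero-Shot Learning

**Inductive Theory.** Mazzetto et al. (2022) characterize the worst-case error compatible with a class–attribute matrix. Mehta and Harchaoui (2025) analyze zero-shot prediction from paired pretraining data. Neither studies what an unlabeled test set adds.

**Transductive Methods.** Shin et al. (2024) correct label shift by optimal transport, and Dinu et al. (2015) use test data to reduce hubness. Both adjust the predictions of a given model, whereas we compete with the best model of a family. In ordinary realizable classification, transduction does not improve the minimax order (Tolstikhin and Lopez-Paz, 2016).

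### 2.2. Positive-Unlabeled and Unpaired Learning

**Subtraction and Decoys.** Subtracting a pure sample from a mixture is the principle behind unbiased PU risks (du Plessis et al., 2015). Counting decoy matches, and training against them, are established in proteomics (Elias and Gygi, 2007; Käll et al., 2007). Absent class names have been used to detect out-of-distribution inputs (Jiang et al., 2024). We borrow these ideas.

**Learning Without Correspondences.** The closest theorem is in the "common nonsense" model of unsupervised translation of Goldwasser et al. (2023). A random fraction $q$ of texts is deleted from two languages. If a finite family $\Theta$ of injective translators contains a perfect one, then the error achievable on $N$ texts is of order $\log|\Theta|/(qN)$, and this is tight. They also sketch an extension to many-to-one maps. The case $\eta=s=0$ of our rate is their phenomenon.

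Our subject is the agnostic problem, in which every model may err, predictions depend on the class list, and some classes are labeled. To our knowledge, the cube-root term, the $\sqrt{sr}$ term and the efficient algorithm are new.

Other forms of aggregate supervision use many bags with known label proportions (Applebaum et al., 2025), or reduce hidden correspondences to covariance estimation (Chen et al., 2026). Partial-label learning requires that no wrong label always accompany the right one (Cour et al., 2011). Theorem 4.3 needs no such condition.

## 3. The Proposed Decoy Framework

The framework has three components: a label-free risk estimator, a correction that uses seen classes, and an efficient procedure for shortlists.

### 3.1. Random Class Split

Fix a vocabulary of $N\ge4$ classes with known descriptions, and a population of instances $(x_i,y_i)$ with at most $m$ per class. Both are arbitrary. In particular, class sizes may be unequal and unknown.

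Each class is independently **seen**, **unseen** or **absent**, with probabilities $s/N$, $u/N$ and $v/N$. The seen and unseen classes form the set $S$ of **listed** classes. Write

$$K=s+u,\qquad p=\frac KN,\qquad q=\frac vN,\qquad \alpha=\frac sK,\qquad r=Kq. \tag{1}$$

Then $\frac12\min\{K,v\}\le r\le\min\{K,v\}$.

The **pool** consists of the $n$ instances of listed classes. Each instance of a seen class is labeled independently with probability $\rho\in[1/2,1]$, and the unlabeled part of the pool is the test set. This set is mixed when $\rho<1$ and pre-separated when $\rho=1$. The learner receives the split, the pool in random order, the revealed labels and the parameters above.

A **model** is a compatibility score $f(x,c)$. It ranks the vocabulary, with ties broken by index, and predicts the highest-ranked listed class. A family $\mathcal F$ of models is fixed before the split. Its **ranking dimension** $d$ is the VC dimension of the sets

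$$\{(x,c,c'): f\text{ ranks }c\text{ above }c'\text{ at }x\},\qquad f\in\mathcal F.$$

For scores that are linear in their parameters, $d$ is at most the number of parameters.

Let $M(f)$ be the number of mistakes on the pool, and define

$$\operatorname{err}(f)=\frac{\text{number of mistakes on unseen classes}}{um},\qquad \mathrm{OPT}=\min_{f\in\mathcal F}\mathbb E\operatorname{err}(f). \tag{2}$$

For a fixed model, $\mathbb E\operatorname{err}(f)=\mathbb EM(f)/(Km)$. Thus OPT is the error of the best model chosen with full knowledge of the labeled population.

### 3.2. Label-Free Risk Estimator

**Scans.** For each pool instance, scan its ranking from the top. Stop at the first listed class or after $L_0=\lceil \ln N/p\rceil$ classes, whichever comes first. Let $n_c(f)$ be the number of scans that visit class $c$. It can be computed without labels.

Let $M^+(f)$ be the number of scans that miss the true class. Truncation affects a correct prediction only if its first $L_0$ classes are all absent. Since $q^{L_0}\le1/N$, every fixed $f$ satisfies

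$$M(f)\le M^+(f),\qquad \mathbb EM^+(f)\le \mathbb EM(f)+m. \tag{3}$$

**Hub Suppression.** Fix a scale $\tau\ge2m$ and let $J=\lceil\log_2N\rceil$. With $U_1,\dots,U_J$ independent and uniform on $[-\tau/J,\tau/J]$, put

$$\varphi_0(t)=\min\{t,(4\tau-t)_+\},\qquad \varphi(t)=\mathbb E\,\varphi_0(t+U_1+\dots+U_J). \tag{4}$$

This function preserves small counts and discards large ones.

**Estimator.** Suppose $v>0$. Let $\xi_c=1$ for listed classes and $\xi_c=-p/q$ for absent classes. Define

$$\widehat M(f)=n-\sum_{c}\xi_c\,\varphi\big(n_c(f)\big). \tag{5}$$

### 3.3. Hub Calibration with Seen Classes

A listed class is a **hub** of $f$ if $n_c(f)>\tau$. Estimator (5) miscounts the correct predictions made on hubs. We use the labels only to remove this bias.

Let $\Delta$ denote the forward difference. Let $H'_c$ be the number of labeled instances of class $c$ whose scans visit $c$. Define

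$$G_c(h)=h-\varphi(n_c)+\varphi(n_c-h),\qquad \widehat b_c=\sum_{k=1}^J\binom{H'_c}{k}\rho^{-k}\Delta^kG_c(0). \tag{6}$$

This truncated Newton series compensates for the seen-class instances hidden in the test set. For $s>0$, the calibrated estimator is

$$\widehat M_{\rm cal}(f)=\widehat M(f)-\frac1\alpha\sum_{c\text{ seen}}\widehat b_c. \tag{7}$$

### 3.4. Optimization Strategy

Minimizing (5) or (7) may require exhaustive search. An efficient alternative exists when a backbone, fixed before the split, assigns to each $x$ a shortlist $\mathcal C(x)$ of at most $L$ vocabulary classes.

Fix features $\Phi(x,c)\in\mathbb R^{d_0}$ of norm at most one. For $c\in\mathcal C(x)$, use the hinge loss

$$\ell(w;x,c)=\max_{c'\in\mathcal C(x)}\Big[\mathbf 1\{c'\ne c\}+\langle w,\Phi(x,c')-\Phi(x,c)\rangle\Big],$$

and let $\nabla\ell$ be the subgradient given by the first maximizer.

Let $e_c$ count the pool instances whose shortlists contain $c$. For an accuracy parameter $\varepsilon$, set $\tau_0=\lceil mL/\varepsilon\rceil$ and

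$$\widehat g(w)=\sum_{i\in\text{pool}}\ \sum_{c\in\mathcal C(x_i)}\xi_c\min\{1,\tau_0/e_c\}\,\nabla\ell(w;x_i,c). \tag{8}$$

Starting from zero, run $\lceil\varepsilon^{-2}\rceil$ steps of descent along $\widehat g$, with step size $R\varepsilon/(3n)$ and projection onto $\|w\|\le R$. Let $\bar w$ be the average of the points at which $\widehat g$ was evaluated. Predict the listed class of $\mathcal C(x)$ that maximizes $\langle\bar w,\Phi(x,c)\rangle$, or any class if there is none.

## 4. Theoretical Analysis

We first establish the accuracy of the estimator, then the minimax rate, and finally the guarantee for the efficient procedure. Throughout, $C$ denotes a universal constant that may change between occurrences, and $\gtrsim$ hides such a constant.

### 4.1. Uniform Bound for the Label-Free Estimator

**Theorem 4.1** (Uniform Estimation). *Let $v>0$, $\gamma\in(0,1/4]$, $\delta\in(0,1)$ and $\tau=4m/\gamma$. Put*

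$$\Lambda=d\ln(mN^3+1)+\ln\frac2\delta,\qquad E=\frac{96\,m(1+\ln N)\Lambda}{q\gamma^2}.$$

*With probability at least $1-\delta$,*

$$\big|\widehat M(f)-M^+(f)\big|\le2\gamma M^+(f)+E\qquad\text{for all }f\in\mathcal F. \tag{9}$$

*On this event, every minimizer $\hat f$ of $\widehat M$ satisfies $M(\hat f)\le(1+8\gamma)\min_fM^+(f)+4E$.*

The proof is in Appendix A. The rule does not use which listed classes are seen. By symmetry, its expected seen and unseen errors, normalized as in (2), are equal.

The theorem also shows what seen-class bias measures. Apply it to the unseen instances alone, with the seen classes as decoys. The visits to seen classes then estimate the number of confusions *among unseen classes*, for all models at once.

### 4.2. Minimax Rate for Transductive GZSL

Define the minimax excess error

$$\mathcal E=\sup_{\mathcal F}\ \inf_{\hat f}\ \sup_{\text{populations with }\mathrm{OPT}\le\eta}\Big(\mathbb E\operatorname{err}(\hat f)-\mathrm{OPT}\Big).$$

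Here $\mathcal F$ ranges over families of ranking dimension at most $d$, and $\hat f$ over randomized learners that return a model in $\mathcal F$. Put

$$\Psi_1=\sqrt{\frac{\eta d}s},\qquad \Psi_2=\sqrt{\frac{\eta d}{\sqrt{sr}}},\qquad \Psi_3=\eta^{2/3}\Big(\frac dr\Big)^{1/3},\qquad \Psi=\min_j\Psi_j.$$

A term with zero denominator is read as $+\infty$.

**Theorem 4.2** (Minimax Rate). *Let $d\ge2$, $u\ge2$, $s\le9u$, $\eta\in[0,1]$ and $\rho\in[1/2,1]$. Then*

$$\frac1C\min\Big\{1,\Psi+\frac d{s+r}\Big\}\ \le\ \mathcal E\ \le\ C\ln^3(mN)\min\Big\{1,\Psi+\frac d{s+r}\Big\}. \tag{10}$$

*The lower bound holds even if every class has exactly $m$ instances. The lower bound of order $\min\{1,d/(s+r)\}$ holds even for predictors outside $\mathcal F$.*

The proofs are in Appendices B and C. When $\eta\ge d/r$, the three regimes are as follows.

| Number of seen classes | Excess error | An optimal learner uses |
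|---|---|---|
| $s\le(rd^2/\eta^2)^{1/3}$ | $\eta^{2/3}(d/r)^{1/3}$ | no labels |
| $(rd^2/\eta^2)^{1/3}\le s\le r$ | $\sqrt{\eta d}/(sr)^{1/4}$ | labels only on hubs |
| $s\ge r$ | $\sqrt{\eta d/s}$ | labeled data only |

For example, fix $d$ and $\eta>0$, and take $v=u$ and $s=\sqrt u$. The inductive rate is $u^{-1/4}$, the label-free rate is $u^{-1/3}$, and the optimal rate is $u^{-3/8}$.

The rate does not depend on $\rho$, so a pre-separated unseen pool is worth at most logarithmic factors. At $v=0$, which is the usual benchmark protocol, the rate reduces to the inductive one. Any better guarantee under that protocol must assume more about the data or the model family. Supplying the descriptions of absent classes removes this need.

### 4.3. Theoretical Guarantee for Efficient Post-Processing

Let $n_{\rm out}$ count the pool instances whose true class is not shortlisted. The supervised loss on the remaining instances is

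$$\mathcal L(w)=\sum_{i\in\text{pool}:\,y_i\in\mathcal C(x_i)}\ell(w;x_i,y_i).$$

**Theorem 4.3** (Post-Processing Guarantee). *Let $v>0$, $R>0$ and $0<\varepsilon\le1/32$. With probability at least $1-\delta$, the following holds. If*

$$\frac{qn}m\ge\frac{CL^2\big(d_0\ln(mN)+\ln(1/\delta)\big)}{\varepsilon^3}, \tag{11}$$

*then the procedure of Section 3.4 makes at most*

$$n_{\rm out}+\min_{\|w\|\le R}\mathcal L(w)+67R\varepsilon n$$

*mistakes on the pool. It uses no labels and $O(N+nLd_0/\varepsilon^2)$ arithmetic operations.*

The proof is in Appendix D. For balanced classes, the left side of (11) has mean $r$. If some $w$ has zero loss, the final top-1 error is at most the backbone's top-$L$ error plus $67R\varepsilon$. This holds even if the backbone's first choice is always wrong.

## 5. Conclusion

Under a random class split, a mixed test set and a supply of absent class descriptions can replace labeled seen classes. We have determined the resulting minimax rate up to logarithmic factors. Its departure from the supervised rate comes from hubs, and seen classes are best used to resolve them.

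The results are theoretical, and they are informative when the number of classes exceeds the model dimension. They concern large vocabularies and do not explain the gains reported on small benchmarks. The agnostic lower bounds apply to learners that return a model, and efficiency is proved only when shortlists are given. Removing either restriction is an open problem.

## A. Analysis of the Label-Free Estimator

Write $\sigma_c=\mathbf 1\{c\in S\}$. These variables are independent Bernoulli($p$).

### A.1. An Exponential Inequality for the Split

The proof of the next lemma differentiates a moment generating function in the manner of Chatterjee (2007). It requires bounded differences only at coordinates where $g_c>0$, which will let us ignore large hubs.

**Lemma A.1.** *Let $g_c(\sigma)\ge0$ not depend on $\sigma_c$, and put*

$$A=\sum_c\sigma_cg_c,\qquad B=\frac pq\sum_c(1-\sigma_c)g_c.$$

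*Suppose that whenever $g_c>0$, flipping $\sigma_c$ changes $(A,B)$ by at most $D$ in $\ell_1$ norm. Then, for $\gamma\in(0,1]$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$|A-B|\le\gamma A+3Dt/\gamma.$$

*Proof.* Let $F=A-(1+\gamma)B$, and let $F_c^j$ be its value when $\sigma_c$ is set to $j$. Averaging over $\sigma_c$ in the $c$-th summand gives

$$\frac{d}{d\lambda}\mathbb Ee^{\lambda F}=p\sum_c\mathbb E\Big[g_c\big(e^{\lambda F_c^1}-(1+\gamma)e^{\lambda F_c^0}\big)\Big]. \tag{12}$$

If $g_c>0$, then $|F_c^1-F_c^0|\le2D$. Also $e^{2\gamma/3}\le1+\gamma$. Hence (12) is nonpositive for $0\le\lambda\le\gamma/(3D)$, and $\mathbb Ee^{\gamma F/(3D)}\le1$.

By Markov's inequality, $A\le(1+\gamma)B+3Dt/\gamma$ except with probability $e^{-t}$. The same argument for $B-(1+\gamma)A$ gives $B\le(1+\gamma)A+3Dt/\gamma$ except with probability $e^{-t}$. The first inequality implies $A-B\le(\gamma A+3Dt/\gamma)/(1+\gamma)$, and the second bounds $B-A$. ∎

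### A.2. Decomposition of the Estimator

We use the following properties of (4).

- The function $\varphi$ is 1-Lipschitz. It equals $t$ for $t\le\tau$ and vanishes for $t\ge5\tau$.
- For $t\ge0$, we have $0\le\varphi(t)\le\min\{t,2\tau\}$.
- For $1\le k\le J+1$, we have $\|\varphi^{(k)}\|_\infty\le(J/\tau)^{k-1}$.

The first two hold because $\sum_jU_j$ is centered and bounded by $\tau$. For the third, place one derivative on $\varphi_0$ and each remaining derivative on a different uniform density. The derivative of such a density is a signed measure of total variation $J/\tau$.

Fix $f$. Write $n_c=H_c+T_c$, where $H_c\le m$ counts the visits to $c$ by its own instances and $T_c$ counts the other visits. Then

$$M^+=n-\sum_{c\in S}H_c,\qquad \sum_{c\in S}T_c\le M^+,\qquad H_c=0\ \text{ for }c\notin S.$$

Whether a scan reaches $c$ depends only on the classes ranked above $c$. Hence $T_c$ does not depend on $\sigma_c$.

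Take $g_c=\varphi(T_c)$ in Lemma A.1, and put $b_c=G_c(H_c)$. Direct substitution gives

$$\widehat M-M^+=B-A+\sum_{c\in S}b_c. \tag{13}$$

We have $0\le b_c\le2m$, and $b_c=0$ unless $c$ is a hub. Each hub has $T_c>\tau-m\ge\tau/2$, so

$$\#\{\text{hubs}\}\le2M^+/\tau. \tag{14}$$

**Lemma A.2.** *For $\tau\ge2m$ and $\gamma\in(0,1]$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$|A-B|\le\gamma M^++\frac{24\tau(1+\ln N)\Lambda}{q\gamma}.$$

*Proof.* Suppose that $g_c>0$, so that $T_c<5\tau$. Flipping $\sigma_c$ adds or removes at most $m$ instances, and lengthens or shortens at most $T_c$ other scans. Each scan visits at most one listed class and at most $L_0$ absent classes.

The counts $T_{c'}$ with $c'\ne c$ therefore change by a total of at most $5\tau+m$ over listed classes, and at most $L_0(5\tau+m)$ over absent classes. Since $\varphi$ is 1-Lipschitz and $g_c\le2\tau$, Lemma A.1 applies with

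$$D=(7\tau+m)\Big(1+\frac{L_0p}q\Big)\le\frac{8\tau(1+\ln N)}q.$$

Moreover, $A\le M^+$. By Sauer's lemma, $\mathcal F$ induces at most $(mN^3+1)^d$ systems of rankings on the population. Take $t=\Lambda$ and a union bound. ∎

### A.3. Proof of Theorem 4.1

With $\tau=4m/\gamma$, bound (14) gives $0\le\sum_cb_c\le\gamma M^+$. Now (13) and Lemma A.2 give (9).

For every $f$, the minimizer therefore satisfies

$$(1-2\gamma)M^+(\hat f)\le(1+2\gamma)M^+(f)+2E.$$

Since $\gamma\le1/4$ and $M\le M^+$, the last assertion follows. ∎

## B. Upper Bound in Theorem 4.2

We use Bernstein's inequality in the following form. If the $X_j$ are independent, $|X_j|\le b$ and $\sum_j\mathbb EX_j^2\le V$, then with probability at least $1-2e^{-t}$,

$$\Big|\sum_j(X_j-\mathbb EX_j)\Big|\le\sqrt{2Vt}+2bt.$$

We always apply it conditionally on $S$, with one summand per listed class, with $t=\Lambda$, and with a union bound over systems of rankings. Given $S$, the listed classes are seen independently with probability $\alpha$. Take $\delta=N^{-2}$, so that $\Lambda\le Cd\ln(mN)$.

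### B.1. From Estimation to Excess Error

Let $\gamma\le1/4$. Suppose that an estimator satisfies (9), with $E'$ in place of $E$, with probability at least $1-2\delta$. Its minimizer then obeys $M(\hat f)\le(1+8\gamma)M^+(f^*)+4E'$, where $f^*$ attains OPT.

Apply Bernstein's inequality to the mistakes on unseen classes, and use $u\ge K/10$. With probability at least $1-\delta$, every $f$ satisfies

$$\operatorname{err}(f)\le(1+\gamma)\frac{M(f)}{Km}+\frac{C\Lambda}{\gamma K}.$$

Since $\operatorname{err}\le N$, the failure events contribute at most $3/N$ to the expectation. Together with (3), this yields

$$\mathbb E\operatorname{err}(\hat f)-\mathrm{OPT}\le C\Big(\gamma\eta+\frac{E'}{Km}+\frac\Lambda{\gamma K}\Big). \tag{15}$$

### B.2. Three Estimators

**Labels Only.** Count the labeled instances whose scans miss the true class, and divide by $\alpha\rho$. The class summands lie in $[0,2m/\alpha]$, and their means add up to $M^+$. Bernstein's inequality gives $E'=Cm\Lambda/(\gamma\alpha)$. Optimizing $\gamma$ in (15) gives excess error at most

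$$C\ln(mN)\,(\Psi_1+d/s). \tag{16}$$

**No Labels.** Use Theorem 4.1 with $\gamma=\min\{1/4,(d/(\eta r))^{1/3}\}$. Since $Kq=r$, the excess error is at most

$$C\ln^2(mN)\,(\Psi_3+d/r). \tag{17}$$

**Labels on Hubs.** Suppose that $0<s\le r$. Use (7) with $\tau=\kappa m$, where $\kappa=J+\sqrt{r/s}$. The derivative bounds on $\varphi$ give

$$|\Delta G_c|\le2,\qquad |\Delta^kG_c|\le m^{1-k}\quad(2\le k\le J+1).$$

Consequently,

$$|\widehat b_c|\le\sum_{k\ge1}\frac{(2m)^k}{k!}\,2m^{1-k}\le13m.$$

Also $\widehat b_c=0$ unless $c$ is a hub, because otherwise $G_c$ vanishes on $[0,\infty)$.

Given $S$ and given that $c$ is seen, $H'_c$ is Binomial$(H_c,\rho)$. Thus $\mathbb E\binom{H'_c}k=\rho^k\binom{H_c}k$. Since $G_c(0)=0$, Newton's formula with remainder gives

$$|b_c-\mathbb E\widehat b_c|=\Big|\sum_{j=0}^{H_c-J-1}\binom{H_c-1-j}{J}\Delta^{J+1}G_c(j)\Big|\le\binom m{J+1}m^{-J}\le\frac m{(J+1)!}\le\frac mN.$$

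The total bias over all classes is therefore at most $m$.

Now apply Bernstein's inequality to $X_c=\alpha^{-1}\mathbf 1\{c\text{ seen}\}\widehat b_c$. We may take $b=13m/\alpha$ and, by (14), $V=338\,mM^+/(\alpha\kappa)$. This gives

$$\Big|\frac1\alpha\sum_{c\text{ seen}}\widehat b_c-\sum_{c\in S}b_c\Big|\le\gamma M^++\frac{Cm\Lambda}{\gamma\alpha\kappa}+\frac{Cm\Lambda}\alpha.$$

By (13) and Lemma A.2, $\widehat M_{\rm cal}$ satisfies the hypothesis of Section B.1 with

$$\frac{E'}{Km}\le C\Lambda\Big(\frac{\kappa\ln N}{\gamma r}+\frac1{\gamma\kappa s}+\frac1s\Big)\le C\Lambda\Big(\frac{\ln^2N}{\gamma\sqrt{sr}}+\frac1s\Big).$$

Optimizing $\gamma$ in (15) gives excess error at most

$$C\ln^3(mN)\,(\Psi_2+d/s). \tag{18}$$

### B.3. Choice of Estimator

Any fixed model has excess error at most one, so we may assume that $s+r>0$.

If $s\ge r$, use (16). When $\eta\ge d/s$ we have $\Psi=\Psi_1$. Otherwise $\Psi_1\le d/s$. In both cases $d/s\le2d/(s+r)$.

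If $s<r$, then $\Psi=\min\{\Psi_2,\Psi_3\}$. When $\Psi_3\le\Psi_2$, use (17). Otherwise use (18), and note that $d/s=\Psi_2^4/\Psi_3^3\le\Psi_2$. ∎

## C. Lower Bound in Theorem 4.2

It suffices to treat $\rho=1$, since a learner can discard labels. In both constructions, each class consists of $m$ copies of one instance. Every class not used by a construction has its own instance, on which all models rank it first. We bound the average excess error under a prior on populations.

### C.1. The Term $d/(s+r)$

**Construction.** Take at most $\lfloor d/2\rfloor$ disjoint blocks of $b$ classes. In each block, identify both the classes and a private set of $b$ instances with $\mathbb Z_b$.

In each block, a model chooses a map $g$ from the group $\{z\mapsto t\pm z:t\in\mathbb Z_b\}$. At instance $x$, it ranks $g(x)$ first and the other classes by index. The population is generated by a uniformly random choice of these maps, with class $c$ having instance $g^{-1}(c)$. Thus $\mathrm{OPT}=0$.

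Every nonconstant comparison is an event $\{g(x)=c\}$ or its complement, and such an event holds for at most two maps. Shattering three comparisons in one block would require four. The ranking dimension is therefore at most $d$.

**Ambiguous Blocks.** Call a block *ambiguous* if it has no seen class, and some group element $\iota$ permutes its listed classes without fixing any of them. The maps $g$ and $\iota g$ are equally likely and give the same observations. They assign different labels to every pool instance of the block. Hence any predictor errs on at least half of these instances in expectation.

**Case $s+v+d\le N/4$.** Use $\lfloor d/2\rfloor$ blocks with $b=\lfloor N/(2(s+v+d))\rfloor\ge2$. With probability at least $1/2$, all classes of a block are unseen, and then $\iota(z)=z+1$ makes it ambiguous. The expected error is thus $\gtrsim d/(s+v+d)$. In this case $r\ge3v/4$.

**Case $s+v+d>N/4$.** Use $\min\{\lfloor d/2\rfloor,\lfloor N/b\rfloor\}$ blocks with $b=\max\{2,\lfloor1/p\rfloor\}$. A block has exactly two listed classes $c,c'$, both unseen, with probability $\binom b2p^2q^{b-2}(u/K)^2\gtrsim1$. Then $\iota(z)=c+c'-z$ makes it ambiguous. The expected error is thus $\gtrsim\min\{1,d/K\}$. In this case $s+r+d\ge p(s+v+d)>K/4$.

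In both cases,

$$\mathcal E\gtrsim\min\{1,d/(s+r)\}. \tag{19}$$

### C.2. The Term $\Psi$

Fix $\kappa\ge1$ and $\beta\in(0,1/2]$, to be chosen below.

**Construction.** Take $d$ blocks, each with $G=\lfloor\eta K/(6\kappa d)\rfloor$ groups. A group contains two sets $V^+,V^-$ of $\lceil1/p\rceil$ *candidate* classes each, and $\lceil\kappa/p\rceil$ *background* classes. The groups use at most $6\kappa dG/p\le\eta N$ classes, so $\mathrm{OPT}\le\eta$.

Each group has two private instances $x,x'$. Its class $c$ has instance $x$ if a bit $\zeta_c$ equals one, and $x'$ otherwise. The prior on these bits is as follows.

- Each block draws a uniform sign $\theta$.
- Candidate bits are independent given $\theta$, with mean $(1+\beta)/2$ on $V^\theta$ and $(1-\beta)/2$ on $V^{-\theta}$.
- Each group independently draws $t$ with density $\pi(t)=30t^2(1-t)^2$ on $[0,1]$. Its background bits are independent Bernoulli($t$).

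A model chooses one sign $\vartheta$ per block. At $x$ it ranks $V^\vartheta$, then $V^{-\vartheta}$, then all other classes. At $x'$ it exchanges the two candidate sets. Within each set, it ranks by index. There are $2^d$ models, so the ranking dimension is at most $d$.

The observations in a group amount to its split, the bits of its seen classes, and the sum of the bits of its unseen classes. We additionally reveal $t$ whenever a background class is seen.

**Step 1: The Background Hides Single Bits.** Condition on the split, and on $t$ if it is revealed. Let $k$ be the number of unseen background classes. Let $W$ be the sum of their bits, and $P$ its conditional law. Define

$$\chi=\sum_j\frac{(P(j-1)-P(j))^2}{P(j-1)+P(j)}.$$

Let $\mu_t$ be the Binomial$(k+1,t)$ mass function. With $\mathbb E_t$ denoting the conditional expectation over $t$,

$$P(j-1)-P(j)=\frac{\mathbb E_t\,\partial_t\mu_t(j)}{k+1},\qquad P(j-1)+P(j)\ge\mathbb E_t\,\mu_t(j).$$

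If $t$ is revealed, the binomial Fisher information gives $\chi\le1/((k+1)t(1-t))$. If $t$ is hidden, integration by parts and the Cauchy–Schwarz inequality give

$$\chi\le\frac1{(k+1)^2}\int_0^1\frac{\pi'(t)^2}{\pi(t)}\,dt=\frac{40}{(k+1)^2}.$$

A binomial variable $Z$ with parameters $(n',p')$ satisfies

$$\mathbb E(Z+1)^{-1}\le\frac1{(n'+1)p'},\qquad \mathbb E(Z+1)^{-2}\le\frac2{(n'p')^2}.$$

The variable $k$ is binomial with mean at least $\kappa/10$. If $k_s$ counts the seen background classes, then conditioning on one class being seen and applying the first bound gives $\mathbb E[k_s/(k+1)]\le s/u$. Finally, $t$ is independent of the split, and $\mathbb E[1/(t(1-t))]=5$. Therefore

$$\mathbb E\chi\le C\Big(\frac1{\kappa^2}+\min\Big\{\frac1\kappa,\frac sK\Big\}\Big). \tag{20}$$

**Step 2: The Sign Is Hard to Estimate.** We use the Hellinger metric $h$, defined by $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It dominates total variation and contracts under convolution. Its square is subadditive over products and is at most $\sum(P-Q)^2/(P+Q)$.

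Compare $\theta=+1$ with $\theta=-1$ in one group, under the conditioning of Step 1. The seen bits and the unseen sum are then independent. Seen background bits contribute nothing to $h^2$. Each seen candidate bit contributes at most $2\beta^2$, and the expected number of such bits is at most $4s/K$.

Let $n^\pm$ count the unseen classes of $V^\pm$. The two laws of the unseen sum differ in the means of $|n^+-n^-|$ Bernoulli summands. Because $W$ is added independently, changing one of these means moves the law by at most $\beta\sqrt\chi$ in $h$. The unseen sum thus contributes at most $(n^+-n^-)^2\beta^2\chi$ to $h^2$.

The difference $n^+-n^-$ is independent of $\chi$, and $\mathbb E(n^+-n^-)^2\le4(q+s/N)$. By (20) and $q=r/K$, the observations of a whole block satisfy

$$h^2\le C_1G\beta^2\,\frac{s+r/\kappa^2}K$$

for a universal constant $C_1$. Choose

$$\beta^2=\min\Big\{\frac14,\ \frac K{4C_1G(s+r/\kappa^2)}\Big\}. \tag{21}$$

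The total variation distance is then at most $1/2$. Since the blocks are independent, every learner has $\Pr(\vartheta\ne\theta)\ge1/4$ in each block.

**Step 3: A Wrong Sign Is Costly.** The learner is evaluated on the data it observes, so we must also bound its gain from fitting the realized bits.

Suppose that both candidate sets of a group contain a listed class. Let $c^\pm$ be the first such classes, and let $o^\pm$ indicate that $c^\pm$ is unseen. Otherwise both signs give the same predictions, and we put $o^\pm=0$.

The advantage of $\theta$ over $-\theta$, measured in correctly classified unseen classes of the group, is

$$Y=o^\theta(2\zeta_{c^\theta}-1)-o^{-\theta}(2\zeta_{c^{-\theta}}-1).$$

Given the split and $\theta$, its mean is $\beta O$, where $O=o^++o^-$. We have $\operatorname{Var}O\le1$ and $\mathbb EO\ge2(1-e^{-1})^2/10>1/13$.

Consider an unseen candidate bit $\zeta$ with prior mean $a\in[1/4,3/4]$. Condition as in Step 1, and reveal $\theta$, all other candidate bits, and $W+\zeta$. The posterior mean of $\zeta$ then has variance

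$$\sum_j\frac{a^2(1-a)^2(P(j-1)-P(j))^2}{aP(j-1)+(1-a)P(j)}\le\frac\chi4.$$

By Jensen's inequality, this bound persists when less is revealed. Hence

$$\mathbb E[Y\mid\text{observations},\theta]=\beta O+Z,\qquad \mathbb E[Z\mid\theta]=0,\qquad \mathbb EZ^2\le4\,\mathbb E\chi\le C/\kappa.$$

The groups of a block are independent given $\theta$. Summing over them and applying the Cauchy–Schwarz inequality to the two centered sums, we obtain

$$\mathbb E\Big[\mathbf 1\{\vartheta\ne\theta\}\sum_{\text{groups}}Y\Big]\ge\frac{\beta G}{52}-\beta\sqrt G-C\sqrt{G/\kappa}. \tag{22}$$

Since $s+r\le2K$, choice (21) gives $\beta^2G\ge\min\{G/4,1/(8C_1)\}$. There are therefore universal constants $\kappa_0,G_0\ge1$ such that (22) is at least $\beta G/100$ whenever $\kappa\ge\kappa_0$ and $G\ge G_0$.

For every population, OPT is at most the expected error of the model with the true signs. Summing over blocks gives $\mathcal E\ge d\beta G/(100u)\gtrsim\beta\eta/\kappa$. By (21),

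$$\mathcal E^2\gtrsim\min\Big\{\frac{\eta^2}{\kappa^2},\ \frac{\eta d}{\kappa s+r/\kappa}\Big\}. \tag{23}$$

**Step 4: Choice of the Hub Size.** By (19), we may assume that $s+r>0$ and $\Psi\ge C_2d/(s+r)$, for a universal constant $C_2$ as large as we wish.

Suppose that $s\ge r$. Then $\Psi_1\ge C_2d/(2s)$, so $\eta s/d\ge C_2^2/4$. Take $\kappa=\kappa_0$. Since $K\ge s$, we have $G\ge G_0$, and (23) gives $\mathcal E^2\gtrsim\eta d/s\ge\Psi^2$.

Suppose that $s<r$. Then $\Psi_3\ge C_2d/(2r)$, so $(\eta r/d)^{2/3}\ge C_2/2$. Take

$$\kappa=\kappa_0\kappa_*,\qquad \kappa_*=\min\big\{\sqrt{r/s},\ (\eta r/d)^{1/3}\big\}\ge1.$$

Since $K\ge r$, we have $G\ge\lfloor(\eta r/d)^{2/3}/(6\kappa_0)\rfloor\ge G_0$. Also $\kappa_*s\le r/\kappa_*$ and $\kappa_*^3\le\eta r/d$. Hence (23) gives

$$\mathcal E^2\gtrsim\frac{\eta d\kappa_*}r=\min\{\Psi_2^2,\Psi_3^2\}\ge\Psi^2.$$

Together with (19), this proves the lower bound in (10). ∎

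## D. Analysis of the Post-Processor

We first show that the weights in (8) estimate bounded statistics of the true labels. For a function $Q(x,c)\in[0,1]$, define

$$Q^*=\sum_{i\in\text{pool}:\,y_i\in\mathcal C(x_i)}Q(x_i,y_i),\qquad \widehat Q=\sum_{i\in\text{pool}}\ \sum_{c\in\mathcal C(x_i)}\xi_c\min\{1,\tau_0/e_c\}\,Q(x_i,c).$$

**Lemma D.1.** *For each fixed $Q$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$|\widehat Q-Q^*|\le3\varepsilon n+\frac{9mL^2t}{q\varepsilon^2}.$$

*Proof.* For a collection of $e$ numbers in $[0,1]$, define its *capped sum* as its sum times $\min\{1,\tau_0/e\}$, and as zero if $e=0$. The capped sum is at most $\tau_0$. Inserting one number changes it by at most one: for $e<\tau_0$ it is an ordinary sum, and for $e\ge\tau_0$ it is $\tau_0$ times an average that moves by at most $1/(e+1)$.

Let $g_c$ be the capped sum of the values $Q(x_i,c)$ over pool instances with $c\in\mathcal C(x_i)$ and $y_i\ne c$. It does not depend on $\sigma_c$. Flipping $\sigma_c$ inserts or removes at most $mL$ numbers in the other collections. Lemma A.1 therefore applies with

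$$D=\frac{\tau_0+mL}q\le\frac{3mL}{q\varepsilon}.$$

Take $\gamma=\varepsilon/L$ and use $A\le nL$. This gives $|A-B|\le\varepsilon n+9mL^2t/(q\varepsilon^2)$.

The difference $\widehat Q-Q^*-(A-B)$ receives contributions only from listed classes with $e_c>\tau_0$. Each contributes at most $2m$ in absolute value, and there are at most $nL/\tau_0$ of them. Their total is at most $2\varepsilon n$. ∎

**Proof of Theorem 4.3.** On the population, the subgradients $\nabla\ell(w;x_i,c)$ are determined by the signs of at most $mNL^3$ affine functions of $w$. An arrangement of $k$ hyperplanes in $\mathbb R^{d_0}$ has at most $(2k+1)^{d_0}$ sign patterns. So there are at most $(2mNL^3+1)^{d_0}$ systems of subgradients.

Fix a $1/2$-net of the unit sphere with at most $5^{d_0}$ points. For each system and each net point $z$, apply Lemma D.1 to the positive and negative parts of $\langle z,\nabla\ell\rangle/2$. Since we may assume $L\le N$, a union bound permits

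$$t=C\big(d_0\ln(mN)+\ln(1/\delta)\big).$$

Under (11), every error in the lemma is then at most $4\varepsilon n$.

Let $g(w)$ be the corresponding subgradient of $\mathcal L$. Every net point satisfies $|\langle z,\widehat g(w)-g(w)\rangle|\le16\varepsilon n$. Therefore, for all $w$,

$$\|\widehat g(w)-g(w)\|\le32\varepsilon n,\qquad \|\widehat g(w)\|\le3n.$$

Let $T=\lceil\varepsilon^{-2}\rceil$ and $\lambda=R\varepsilon/(3n)$, and fix $w^*$ with $\|w^*\|\le R$. Telescoping the squared distances from the iterates $w_j$ to $w^*$ gives

$$\frac1T\sum_{j=1}^T\langle\widehat g(w_j),w_j-w^*\rangle\le\frac{R^2}{2\lambda T}+\frac{9\lambda n^2}2\le3R\varepsilon n.$$

Replacing $\widehat g$ by $g$ costs at most $2R\cdot32\varepsilon n$. By convexity,

$$\mathcal L(\bar w)\le\mathcal L(w^*)+67R\varepsilon n.$$

Every misclassified instance whose true class is shortlisted has hinge loss at least one. This proves the bound on mistakes.

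The weights are computed once, in time $O(N+nL)$. Each iteration costs $O(nLd_0)$, because the two largest scores on a shortlist determine all of its hinge maximizers. ∎
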